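\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SIN}{S_{\mathrm{IN}}}
\newcommand{\SIC}{S_{\mathrm{IC}}}

\begin{document}
\title{On the Value of Cross Messages in a 2 $\times$ 2 Gaussian Interference Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 2 $\times$ 2 Gaussian interference network carries six messages. Sridhar and Bhashyam showed that, for cross gains $0\le h_1,h_2\le1$, the two cross private messages do not raise the sum rate of Gaussian superposition coding. We study their effect on the sum capacity. For all such gains and all powers $P_1,P_2$, removing them costs at most $\frac12\log(1+\epsilon_1)+\frac12\log(1+\epsilon_2)$, where $\epsilon_1=h_1^4h_2^2P_1$ and $\epsilon_2=h_1^2h_2^4P_2$. For every positive pair with $\epsilon_1\epsilon_2\le1$, the cost tends to this bound as the gains tend to zero. In the symmetric network with $h\le1/8$ and $64h^{-4}\le P\le h^{-8}$, a message set attains the sum capacity if and only if it contains all four private messages. When $h^4P\ge4$ and $h^8P\to0$, the symmetric sum capacity is $\log(1+h^2P)-o(1)$, with no exceptional set of gains. A change of variables gives the corresponding results for $h_1,h_2\ge1$.
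\end{abstract}

\section{Introduction}
In an interference network (IN) \cite{carleial}, a transmitter may address a separate message to every non-empty set of receivers. With two transmitters and two receivers, each transmitter has a direct private message, a common message and a cross private message. The direct messages alone form the interference channel (IC), and the four private messages form the $X$ channel. Sridhar and Bhashyam \cite{SB} asked which of the six messages are needed to maximize the sum rate. Within a Gaussian rate region of Han--Kobayashi type \cite{HK}, they found that the cross messages can be dropped under low interference and the direct messages under strong interference. In their solution no transmitter ever sends two private messages.

Less is known about the sum capacity. For the IC, it is known to within a constant \cite{ETW}, and exactly in the noisy interference regime \cite{SKC,MK,AV}, which was recently enlarged in \cite{TJ}. Gaussian Han--Kobayashi coding does not always achieve it \cite{counter}. For the $X$ channel, interference alignment gives $4/3$ degrees of freedom for almost all gains \cite{real}, and a constant gap to the sum capacity outside an outage set of gains \cite{NM}. Bounds for mixed interference, which we do not consider, are given in \cite{PB}.

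The closest comparison of the two channels is due to Huang, Cadambe and Jafar \cite{HCJ}. Take a symmetric network with cross gain $h<1$ and power $P$. They showed that the two sum capacities are equal when $h(1+h^2P)\le1/2$, that is, up to powers of order $h^{-3}$. They also extended an outer bound of \cite{ETW} to the $X$ channel, and found that the generalized degrees of freedom agree up to $P=h^{-6}$ and differ beyond it. These results do not say whether cross messages help between $h^{-3}$ and $h^{-6}$. When $h\to0$ with $h^4P$ or $h^6P$ fixed, they determine the benefit only up to a constant.

We prove the following for low interference. (1) For all gains and powers, the cross messages add at most an explicit amount to the sum capacity (Theorem~\ref{main}). In the symmetric case this amount is $\log(1+h^6P)$. (2) A lattice scheme and an outer bound give the sum capacity to within an explicit gap, with no outage set, in a regime that contains the symmetric range $4h^{-4}\le P\le h^{-8}$ (Corollary~\ref{gap}). In that range the gap is below 2.42 bits, and it vanishes as $h^8P\to0$. (3) We find the exact limit of the benefit when the gains tend to zero with $h_1^4h_2^2P_1$ and $h_1^2h_2^4P_2$ fixed and positive. It equals the bound in (1) when the product of these two numbers is at most one (Theorem~\ref{limit}). (4) In the symmetric network with $h\le1/8$ and $64h^{-4}\le P\le h^{-8}$, all four private messages are necessary (Theorem~\ref{sym}). Thus the low interference theorem of \cite{SB} extends to the sum capacity with an error term, and the error term cannot be removed.

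\section{Gaussian Interference Network (GIN)}
Throughout, $\{i,j\}=\{1,2\}$. The network is
\begin{equation}
Y_i=X_i+h_jX_j+Z_i,
\end{equation}
where $Z_1,Z_2\sim N(0,1)$ and $Tx_i$ has average power at most $P_i>0$. Capacity is defined for vanishing average error probability. It depends only on the marginal channels, so we take $Z_1$ and $Z_2$ to be independent. As in \cite{SB}, $Tx_i$ has the following messages:
\begin{enumerate}
\item the direct private message $U_i$, for $Rx_i$;
\item the common message $V_i$, for both receivers;
\item the cross private message $W_i$, for $Rx_j$.
\end{enumerate}
Let $\SIN$ be the sum capacity with all six messages, and $\SIC$ the sum capacity when $W_1$ and $W_2$ are absent. Merging $V_i$ into $U_i$ preserves the sum rate and only relaxes the decoding requirements. Hence $\SIN$ and $\SIC$ are also the sum capacities of the $X$ channel and the IC. Outer bounds on them may assume that there are no common messages.

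Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\ent(\cdot)$ denotes differential entropy. Except in Section~\ref{strong}, we assume \emph{low interference}: $0\le h_1,h_2\le1$. Define
\begin{equation}
\rho=h_1h_2,\qquad N_i=1+h_j^2P_j,\qquad u_i=h_i^2N_i,\qquad \epsilon_i=\rho^2h_i^2P_i,
\end{equation}
and
\begin{equation}
\bar S=\tfrac12\log(N_1N_2)=C(h_1^2P_1)+C(h_2^2P_2).
\end{equation}

For a code of length $n$, the same letters denote vectors in $\mathbb R^n$, and $Z,Z',Z''$ denote fresh standard Gaussian vectors. Put $T_i=h_iX_i+Z_j$, so that $Y_i=X_i+T_j$. Following \cite{HCJ}, reveal $W_i$ to $Rx_i$. Since $(U_i,W_i)$ determines $X_i$, Fano's inequality gives
\begin{equation}\label{fano1}
n(R_{U_i}+R_{W_j})-o(n)\le I(U_i,W_j;Y_i|W_i)=\ent(Y_i|W_i)-\ent(T_j|W_j).
\end{equation}
Therefore the sum rate $S$ of a reliable sequence of codes satisfies
\begin{equation}\label{fano}
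nS-o(n)\le\sum_{i=1}^2\big[\ent(Y_i|W_i)-\ent(T_i|W_i)\big].
\end{equation}

\section{Sum Rate without Cross Messages}
\begin{theorem}\label{main}
For all $0\le h_1,h_2\le1$ and all $P_1,P_2$,
\begin{equation}\label{mainbound}
0\le\SIN-\SIC\le C(h_1^4h_2^2P_1)+C(h_1^2h_2^4P_2)=C(\epsilon_1)+C(\epsilon_2).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pmain}.
\end{IEEEproof}

The proof evaluates neither capacity. It converts an arbitrary code for the IN into a scheme for the IC. Each transmitter adds to its codeword a weak signal, distributed as $\rho$ times its own new input. With this choice, the view of $W_i$ at $Rx_j$ is exactly a degraded version of its view at $Rx_i$. Thus $W_i$ can serve as a common message. The only loss comes from the added signal of $Tx_i$, which reaches the other receiver with power at most $\epsilon_i$.

\section{Bounds on the Sum Capacity}
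To show that (\ref{mainbound}) is sharp, we need a scheme that makes full use of the cross messages, and an outer bound that detects their absence. In this section $h_1,h_2>0$.

\begin{theorem}\label{inner}
If $u_1,u_2\ge1$, then
\begin{equation}\label{innerbound}
\SIN\ge\bar S-\sum_{i=1}^2\Big[\log\big(1+\rho\sqrt{u_i}\big)+C\Big(\frac1{h_i^2P_i}\Big)\Big].
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pinner}.
\end{IEEEproof}

The scheme has three layers. The top and bottom layers carry $U_i$, and the middle layer carries $W_i$. This arrangement comes from the deterministic scheme of \cite{HCJ}. We realize it with dithered nested lattices \cite{EZ,OE}, and each receiver decodes the sum of two interfering lattice points, as in \cite{NG}. No lattice has to be aligned at both receivers, so no arithmetic condition on the gains arises.

\begin{theorem}\label{outer}
Let $S$ be a sum rate achievable with some subset of the six messages. Then there are $z_1,z_2\in[0,1]$ such that
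\begin{equation}\label{oa}
e^{2(S-\bar S)}\le\prod_{i=1}^2\Big(1-z_i+\frac{4z_i}{u_i}\Big)
\end{equation}
and, for each $i$ such that $W_i$ is absent,
\begin{equation}\label{ob}
\eta_j\,e^{2(S-\bar S)}\le z_j(1-z_i)+4h_j^2,\qquad\text{where }\eta_j=\frac{h_j^2N_1N_2}{P_i+N_i}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{pouter}.
\end{IEEEproof}

\begin{corollary}\label{gap}
If $u_1,u_2\ge4$, then
\[
0\le\bar S-\SIN\le\sum_{i=1}^2\Big[\log\big(1+\rho\sqrt{u_i}\big)+C\Big(\frac1{h_i^2P_i}\Big)\Big].
\]
If also $\rho^2u_1,\rho^2u_2\le1$, the gap is at most $\log(16/3)$, which is less than 2.42 bits. In the symmetric network, $\SIN=\log(1+h^2P)-o(1)$ when $h^4P\ge4$ and $h^8P\to0$.
\end{corollary}
\begin{IEEEproof}
Each factor in (\ref{oa}) is at most one. Together with (\ref{innerbound}), this gives the first claim. The second follows from $h_i^2P_i\ge u_j-1\ge3$. Under the hypotheses of the third, $h\to0$, $\rho^2u_i=h^6+h^8P\to0$ and $h^2P\to\infty$.
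\end{IEEEproof}

The exponent 8 cannot be increased. Beyond $P=h^{-8}$, the generalized degrees of freedom found in \cite{HCJ} are smaller than those of $\bar S$.

\section{Message Sets in the GIN}
We now determine how much is lost when messages are removed. Table~\ref{summary} collects the conclusions.

\begin{table}[h]
\centering
\caption{Messages and sum capacity}
\label{summary}
\begin{tabular}{|l|l|l|}
\hline
\bfseries Region&\bfseries Sub-region&\bfseries Conclusion\\ \hline
$0\le h_1,h_2\le1$&all powers&dropping $W_1,W_2$ costs at most $C(\epsilon_1)+C(\epsilon_2)$\\ \cline{2-3}
&$h_1,h_2\to0$, fixed $\epsilon_i>0$, $\epsilon_1\epsilon_2\le1$&the cost tends to $C(\epsilon_1)+C(\epsilon_2)$\\ \cline{2-3}
&symmetric, $h\le1/8$, $64h^{-4}\le P\le h^{-8}$&$U_1,U_2,W_1,W_2$ are all necessary\\ \hline
$h_1,h_2\ge1$&all powers&dropping $U_1,U_2$ costs at most $C(P_1/\rho^2)+C(P_2/\rho^2)$\\ \cline{2-3}
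&symmetric, $h\ge8$, $64h^2\le P\le h^6$&$U_1,U_2,W_1,W_2$ are all necessary\\ \hline
\end{tabular}
\end{table}

\subsection{Low Interference}
\begin{theorem}\label{limit}
Consider a sequence of networks with $h_1,h_2\to0$ and $\epsilon_i\to e_i\in(0,\infty)$. Then
\[
\SIN-\SIC\to\Phi(e_1,e_2)=
\begin{cases}
C(e_1)+C(e_2),&e_1e_2\le1,\\
\log(\sqrt{e_1}+\sqrt{e_2}),&e_1e_2>1.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{plimit}.
\end{IEEEproof}

Fix positive $\epsilon_1,\epsilon_2$ with $\epsilon_1\epsilon_2\le1$. By Theorems~\ref{main} and~\ref{limit}, the supremum of $\SIN-\SIC$ over all low interference networks with these parameters is exactly $C(\epsilon_1)+C(\epsilon_2)$. The next theorem shows that cross messages already help at powers of order $h^{-4}$, well before they change the generalized degrees of freedom.

\begin{theorem}\label{sym}
Let $h_1=h_2=h>0$ and $P_1=P_2=P$.
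\begin{enumerate}
\item Suppose that $h\le1/8$ and $64h^{-4}\le P\le h^{-8}$. Then
\[
\SIN-\SIC\ge\tfrac16\min\{h^6P,1\},
\]
and removing any one of $U_1,U_2,W_1,W_2$ lowers the sum capacity by at least $\frac1{40}\min\{h^6P,1\}$. Hence a message set attains $\SIN$ if and only if it contains all four private messages.
\item If $h^4P\to\infty$ and $h^6P\le1$, then $(\SIN-\SIC)/\log(1+h^6P)\to1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{psym}.
\end{IEEEproof}

\subsection{Strong and Very Strong Interference}\label{strong}
Let $h_1,h_2\ge1$. As in \cite{SB}, take $h_iX_i$ as the input of $Tx_i$ and exchange the names of the receivers. This gives a low interference network with gains $1/h_i$ and powers $h_i^2P_i$, in which $U_i$ and $W_i$ have exchanged roles. Its parameter $\epsilon_i$ equals $P_i/(h_1h_2)^2$. By Theorem~\ref{main}, removing $U_1$ and $U_2$ from the original network costs at most
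\[
C\Big(\frac{P_1}{h_1^2h_2^2}\Big)+C\Big(\frac{P_2}{h_1^2h_2^2}\Big).
\]
The other results transfer by the same substitution. In particular, Theorem~\ref{sym} gives the last row of Table~\ref{summary}.

\section{Conclusions}
Under low interference, the two cross messages add at most $C(\epsilon_1)+C(\epsilon_2)$ to the sum capacity. When $\epsilon_1\epsilon_2\le1$, this is the best bound that depends only on $\epsilon_1$ and $\epsilon_2$. In symmetric networks with $h\le1/8$, both transmitters need two private messages throughout $64h^{-4}\le P\le h^{-8}$. We have not decided whether the benefit is exactly zero between the noisy interference regime of \cite{HCJ} and $P=64h^{-4}$. Theorem~\ref{main} shows that it is at most $64h^2$ nats there.

\appendices
\section{Proof of Theorem~\ref{main}}\label{pmain}
The lower bound is immediate. If $\rho=1$, the two receivers are statistically identical. Each can then decode every message, and $\SIN=\SIC$. So assume $\rho<1$, and put $\sigma=\sqrt{1-\rho^2}$.

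Fix a code of length $n$ for the IN. Subtracting means lowers the powers and leaves (\ref{fano}) unchanged, so assume $\E X_i=0$. Let $X_i^{(0)},X_i^{(1)},\dots$ be copies of $X_i$, independent of each other and of everything else. Define
\[
X_i'=\sigma\sum_{k\ge0}\rho^kX_i^{(k)},\qquad \tilde X_i=\sigma X_i+\rho X_i'.
\]
The series converges because the codebook is finite. The vectors $X_i'$ and $\tilde X_i$ have the same law, and $\E\|\tilde X_i\|^2=\E\|X_i\|^2\le nP_i$. Put
\[
\tilde T_i=h_i\tilde X_i+Z_j,\qquad \tilde Y_i=\tilde X_i+\tilde T_j.
\]
Every differential entropy below is that of a bounded vector plus independent Gaussian noise, and is therefore finite.

\emph{Degradation:} Write $Z_j=h_iZ'+\sqrt{1-h_i^2}\,Z''$. Since $\rho=h_ih_j$,
\[
\tilde Y_j=h_iD+\sigma X_j+\sqrt{1-h_i^2}\,Z'',\qquad D=\tilde X_i+h_jX_j'+Z'.
\]
The pair $(W_i,D)$ has the same law as $(W_i,\tilde Y_i)$, and it is independent of $(W_j,X_j,Z'')$. By data processing,
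\begin{equation}\label{degr}
r_i:=I(W_i;\tilde Y_j|W_j)\le I(W_i;\tilde Y_i).
\end{equation}

\emph{A scheme for the IC:} Regard $n$ channel uses as one symbol. Let $Tx_i$ use random superposition coding \cite{HK}, with cloud variable $W_i$ and channel input $\tilde X_i$. Receiver $i$ decodes its own cloud, then the other cloud, and then its own satellite. These three steps allow the rates
\[
I(W_i;\tilde Y_i),\qquad I(W_j;\tilde Y_i|W_i),\qquad p_i:=I(\tilde X_i;\tilde Y_i|W_1,W_2),
\]
respectively. By (\ref{degr}), the cloud rates $r_1,r_2$ and the satellite rates $p_1,p_2$ are achievable. Receiver $i$ recovers everything sent by $Tx_i$, so this is a scheme for the IC. Moreover,
\[
r_j+p_i=I(\tilde X_i,W_j;\tilde Y_i|W_i)=\ent(\tilde Y_i|W_i)-\ent(\tilde T_j|W_j).
\]
Hence
\begin{equation}\label{icrate}
n\SIC\ge\sum_{i=1}^2\big[\ent(\tilde Y_i|W_i)-\ent(\tilde T_i|W_i)\big].
\end{equation}

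\emph{Comparison of the outputs:} Split the noise as $\sigma Z+\rho Z'$. This shows that $(W_i,\tilde Y_i)$ has the law of $(W_i,\sigma Y_i+\rho Y_i')$, where $Y_i'$ is a copy of $\tilde Y_i$ independent of $(W_i,Y_i)$. In Lieb's form \cite{Lieb}, the entropy power inequality states that $\ent(\sigma A+\rho B)\ge\sigma^2\ent(A)+\rho^2\ent(B)$ for independent $A$ and $B$. Applying it for each value of $W_i$ gives
\[
\ent(\tilde Y_i|W_i)\ge\sigma^2\ent(Y_i|W_i)+\rho^2\ent(\tilde Y_i)\ge\sigma^2\ent(Y_i|W_i)+\rho^2\ent(\tilde Y_i|W_i).
\]
Since $1-\rho^2=\sigma^2>0$, we obtain
\begin{equation}\label{cmpY}
\ent(\tilde Y_i|W_i)\ge\ent(Y_i|W_i).
\end{equation}

\emph{Comparison of the interference:} The vector $X_i'$ is independent of $(W_i,X_i)$. Therefore
\begin{align}
\ent(\tilde T_i|W_i)-\ent(Z)&=I(X_i;\tilde T_i|W_i)+I(X_i';\tilde T_i|X_i,W_i)\nonumber\\
&\le I(X_i;\sigma h_iX_i+Z|W_i)+I(X_i';\rho h_iX_i'+Z)\nonumber\\
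&\le\ent(T_i|W_i)-\ent(Z)+nC(\rho^2h_i^2P_i).\label{cmpT}
\end{align}
The last step uses $\sigma\le1$ and the capacity of the Gaussian channel.

Combining (\ref{fano}), (\ref{icrate}), (\ref{cmpY}) and (\ref{cmpT}) gives $nS-o(n)\le n\SIC+nC(\epsilon_1)+nC(\epsilon_2)$. Dividing by $n$ and letting $n\to\infty$ proves the theorem.

\section{Proof of Theorem~\ref{inner}}\label{pinner}
\emph{Lattices:} Say that a sequence of lattices in $\mathbb R^n$ has \emph{level} $a$ if its second moment per dimension tends to $a$. Scaling by $c$ multiplies the level by $c^2$. We use two facts from \cite[Definitions 2 and 4, Theorems 2 and 3]{OE}.
\begin{itemize}
\item For any finite set of positive levels, there is a chain of nested lattices with these levels, all good for coding and for mean squared error quantization. A larger level belongs to a coarser lattice. For levels $a>b$, the cosets of the coarse lattice in the fine one form a code whose rate tends to $\frac12\log(a/b)$.
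\item Consider a sum of a fixed number of independent vectors, each either white Gaussian or uniform on the Voronoi region of such a lattice. Suppose that its power per dimension tends to $v$. For every $v'>v$, its squared norm is at most $nv'$ with probability tending to one. With probability tending to one, it also lies in the Voronoi region of a good lattice of any given level greater than $v$.
\end{itemize}

\emph{Parameters:} Choose $0<K_i\le P_i$, and put
\[
k_i=\max\{0,\rho^2K_i+h_j^2-1\},\qquad \tau_i=K_i+N_i,\qquad \omega_i=k_i+\frac{1+k_j}{h_i^2}.
\]
Then $k_i\le\rho^2K_i\le K_i$. Also $1+k_j=\max\{1,h_i^2(1+h_j^2K_j)\}$. Since $u_i\ge1$ and $K_j\le P_j$, it follows that
\begin{equation}\label{par}
h_i^2(1+h_j^2K_j)\le1+k_j\le h_i^2N_i.
\end{equation}

Fix $\theta>1$. Transmitter $i$ uses lattices $\Lambda_i^c,\Lambda_i,\Gamma_i^c,\Gamma_i$ of levels $P_i,\theta\tau_i,K_i,\theta\omega_i$, respectively. For each $i$, take the four lattices $\Gamma_i^c,\Gamma_i,h_j\Lambda_j^c,h_j\Lambda_j$ from a single chain, using the same lattice when two levels coincide. Each of the eight lattices is assigned to exactly one of the two chains, so the two choices do not conflict.

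\emph{Encoding:} Split $U_i$ into two parts. The first selects a coset $a_i+\Lambda_i^c$ in $\Lambda_i$. The second selects a word $G_i$ of a random Gaussian codebook of power $k_i$. The message $W_i$ selects a coset $b_i+\Gamma_i^c$ in $\Gamma_i$. Let $d_i$ and $d_i'$ be independent dithers, known to all terminals and uniform on the Voronoi regions of $\Lambda_i^c$ and $\Gamma_i^c$. Set
\begin{align*}
L_i&=[b_i+d_i'+G_i]\bmod\Gamma_i^c=\mu_i+d_i'+G_i,\\
X_i&=[a_i+d_i+L_i]\bmod\Lambda_i^c=\lambda_i+d_i+L_i.
\end{align*}
Here $\mu_i\in b_i+\Gamma_i^c$ and $\lambda_i\in a_i+\Lambda_i^c$, so these two points identify the selected cosets. The vectors $L_i$ and $X_i$ are uniform on the Voronoi regions of $\Gamma_i^c$ and $\Lambda_i^c$.

If $K_i\le\theta\omega_i$, omit the middle layer by setting $\mu_i=d_i'=0$ and $L_i=G_i$. If $P_i\le\theta\tau_i$, omit the top layer by setting $\lambda_i=d_i=0$ and $X_i=L_i$. An omitted layer has rate zero and is not decoded. In every case the limiting powers of $L_i$ and $X_i$ are at most $K_i$ and $P_i$.

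\emph{Decoding:} Receiver $i$ removes the known dithers as they appear and proceeds in four steps.
\begin{enumerate}
\item It decodes $\lambda_i\in\Lambda_i$ from $\lambda_i+(L_i+h_jX_j+Z_i)$ and subtracts it. The noise in parentheses has power at most $\tau_i$.
\item It now holds $(\mu_i+h_j\lambda_j)+(G_i+h_jL_j+Z_i)$. The first term lies in the finer of $\Gamma_i$ and $h_j\Lambda_j$, which has level $\theta\min\{\omega_i,h_j^2\tau_j\}$. The noise has power at most $1+k_i+h_j^2K_j$. This is at most $\omega_i$ by the left inequality in (\ref{par}). It is at most $h_j^2\tau_j$ by the right inequality with $i$ and $j$ exchanged. The receiver decodes $\mu_i+h_j\lambda_j$ and subtracts it.
\item It now holds $h_j\mu_j+(G_i+h_jG_j+Z_i)$. The noise has power $1+k_i+h_j^2k_j=h_j^2\omega_j$. It decodes $\mu_j$, which gives $W_j$, and subtracts $h_j\mu_j$.
\item It decodes $G_i$ from $G_i+h_jG_j+Z_i$. Every rate below $C(k_i/(1+h_j^2k_j))$ is achievable in this step.
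\end{enumerate}
In each of the first three steps, the noise is the sum of $Z_i$ and one vector from each transmitter. Averaged over the dithers and codebooks, these vectors are independent and of the kinds listed above. The noise power is strictly below the level of the decoding lattice. If the earlier steps are correct, an error requires the noise to leave the Voronoi region of that lattice. This event does not involve the transmitted lattice point, so dependence between the point and the noise is irrelevant. All error probabilities therefore tend to zero.

Replace $X_i$ by zero, and declare an error, if $\|X_i\|^2>n\theta P_i$. This event has vanishing probability. We can then fix the dithers and codebooks to obtain deterministic codes of powers $\theta P_i$. By time sharing, $\SIN$ is concave in the powers, and hence continuous at positive powers. So we may let $\theta\downarrow1$.

\emph{Sum rate:} With $\log^+=\max\{\log,0\}$, we have shown that
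\[
\SIN\ge\sum_{i=1}^2\Big[\frac12\log^+\frac{P_i}{\tau_i}+\frac12\log^+\frac{K_i}{\omega_i}+C\Big(\frac{k_j}{1+h_i^2k_i}\Big)\Big].
\]
The last term in the bracket equals $\frac12\log(h_i^2\omega_i)-C(h_i^2k_i)$. Since $k_i\le\rho^2K_i$, the bracket is at least
\begin{equation}\label{bracket}
\frac12\log^+\frac{P_i}{K_i+N_i}+\frac12\log(h_i^2K_i)-C(\rho^2h_i^2K_i).
\end{equation}
Let $K_i^*=\sqrt{N_i}/(\rho h_i)$, so that $N_i/K_i^*=\rho^2h_i^2K_i^*=\rho\sqrt{u_i}$. Take $K_i=\min\{K_i^*,P_i\}$. If $K_i=K_i^*$, then (\ref{bracket}) is at least $\frac12\log(h_i^2P_i)-2C(\rho\sqrt{u_i})$. If $K_i=P_i<K_i^*$, it is at least $\frac12\log(h_i^2P_i)-C(\rho\sqrt{u_i})$. The identity $\frac12\log x=C(x)-C(1/x)$ now gives (\ref{innerbound}).

\section{Proof of Theorem~\ref{outer}}\label{pouter}
We need two lemmas. The second half of the proof of the first is the pairwise Bhattacharyya bound of Kolchinsky and Tracey \cite{KT}; see also \cite{HO}. We include it for completeness.

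\begin{lemma}\label{sumlemma}
Let $X\in\mathbb R^n$ have finite support. Let $A$ be independent of $X$, with finite differential entropy and $\E\|A\|^2\le nv$. Then
\[
\ent(X+A)\le I\big(X;\sqrt{4/v}\,X+Z\big)+\tfrac n2\log(2\pi ev).
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\E A=0$. Let $X'$ be an independent copy of $X$, let $F(x)=\E\, e^{-\|x-X'\|^2/(2v)}$, and let $q$ be the density of $X+\sqrt v\,Z$. Then
\[
q(x+y)=(2\pi v)^{-n/2}e^{-\|y\|^2/(2v)}\,\E\big[e^{-\|x-X'\|^2/(2v)}e^{\langle y,X'-x\rangle/v}\big].
\]
By Jensen's inequality, the last expectation is at least $F(x)e^{\langle y,b(x)\rangle}$, for a vector $b(x)$ that does not depend on $y$. Independence gives $\E\langle A,b(X)\rangle=0$. Hence
\[
\ent(X+A)\le-\E\log q(X+A)\le\tfrac n2\log(2\pi ev)-\E\log F(X).
\]

Now let $Y=\sqrt{4/v}\,X+Z$, with densities $p(y|x)$ and $p(y)$, and put $r(y)=\E\sqrt{p(y|X')}$. We have $\int\sqrt{p(y|x)p(y|x')}\,dy=e^{-\|x-x'\|^2/(2v)}$. This identity and Bayes' rule give, respectively,
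\[
F(x)=\E\big[r(Y)\,p(Y|X)^{-1/2}\,\big|\,X=x\big],\qquad r(y)=p(y)\,\E\big[p(Y|X)^{-1/2}\,\big|\,Y=y\big].
\]
Applying Jensen's inequality to each, we get $\E\log F(X)\ge\E\log p(Y)-\E\log p(Y|X)=-I(X;Y)$.
\end{IEEEproof}

\begin{lemma}\label{tangent}
Let $(W,X)$ have finite support. Put $\phi(s)=\frac1nI(X;\sqrt s\,X+Z|W)$. Let $nm(s)$ be the minimum mean squared error of estimating $X$ from $(\sqrt s\,X+Z,W)$. For $s,\theta>0$, the number $z=sm(s)$ lies in $[0,1]$, and
\[
\phi(\theta s)-\phi(s)\le\tfrac12\log(1-z+\theta z).
\]
\end{lemma}
\begin{IEEEproof}
The estimator $X+Z/\sqrt s$ shows that $z\le1$. First let $W$ be constant. By Costa's theorem \cite{Costa}, $f(t)=(2\pi e)^{-1}e^{2\ent(X+\sqrt t\,Z)/n}$ is concave in $t$. Hence $e^{2\phi(s)}=sf(1/s)$ is concave in $s$. By \cite{GSV}, $\phi'=m/2$. The tangent at $s$ therefore gives $e^{2\phi(\theta s)}\le e^{2\phi(s)}(1+(\theta-1)sm(s))$. For general $W$, apply this to each value of $W$ and average, using the concavity of the logarithm.
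\end{IEEEproof}

Take a reliable sequence of codes of sum rate $S$, with each $V_i$ merged into $U_i$. Let $\phi_i$ and $m_i$ be the functions of Lemma~\ref{tangent} for $(W_i,X_i)$, and put $z_i=h_i^2m_i(h_i^2)$. Pass to a subsequence along which $z_1$ and $z_2$ converge. Their limits are the numbers in the theorem. Note that
\begin{equation}\label{hT}
\ent(T_i|W_i)=n\phi_i(h_i^2)+\tfrac n2\log(2\pi e).
\end{equation}

\emph{Proof of (\ref{oa}):} For each value of $W_i$, apply Lemma~\ref{sumlemma} with $A=T_j$ and $v=N_i$. By (\ref{hT}) and Lemma~\ref{tangent} with $\theta=4/u_i$,
\begin{align*}
\tfrac1n\big[\ent(Y_i|W_i)-\ent(T_i|W_i)\big]&\le\tfrac12\log N_i+\phi_i(4/N_i)-\phi_i(h_i^2)\\
&\le\tfrac12\log N_i+\tfrac12\log(1-z_i+4z_i/u_i).
\end{align*}
Substituting in (\ref{fano}) gives (\ref{oa}).

\emph{Proof of (\ref{ob}):} Suppose that $W_i$ is absent. By (\ref{fano1}), (\ref{hT}) and the maximum entropy bound,
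\begin{equation}\label{b1}
R_{U_i}+R_{W_j}-o(1)\le\tfrac12\log(P_i+N_i)-\phi_j(h_j^2).
\end{equation}
Give $Rx_j$ the side information $(T_j,W_j)$, as in \cite{ETW,HCJ}. Since $T_i$ is independent of $(X_j,T_j,W_j)$,
\begin{equation}\label{b2}
nR_{U_j}-o(n)\le I(X_j;T_j,Y_j|W_j)=n\phi_j(h_j^2)+\ent(Y_j|T_j,W_j)-\ent(T_i).
\end{equation}
Let $A=X_j-\E[X_j|T_j,W_j]+Z_j$. This vector is independent of $X_i$ and has power $v=1+z_j/h_j^2$ per dimension. Also $\ent(Y_j|T_j,W_j)\le\ent(h_iX_i+A)$. Because $W_i$ is constant, the two lemmas give
\begin{align}
\tfrac1n\big[\ent(Y_j|T_j,W_j)-\ent(T_i)\big]&\le\tfrac12\log v+\phi_i(4h_i^2/v)-\phi_i(h_i^2)\nonumber\\
&\le\tfrac12\log\big(v(1-z_i)+4z_i\big)\nonumber\\
&\le\tfrac12\log\big(z_j(1-z_i)/h_j^2+4\big).\label{b3}
\end{align}
Combining (\ref{b1})--(\ref{b3}) and letting $n\to\infty$, we get $e^{2S}\le(P_i+N_i)\big(z_j(1-z_i)/h_j^2+4\big)$. This is (\ref{ob}).

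\section{Proof of Theorem~\ref{limit}}\label{plimit}
Since $(1+te_1)(1+te_2)/t=1/t+e_1+e_2+te_1e_2$, we have
\begin{equation}\label{Phi}
\Phi(e_1,e_2)=\min_{0<t\le1}\big[C(te_1)+C(te_2)-\tfrac12\log t\big].
\end{equation}
Along the sequence,
\[
u_i=h_i^2+\epsilon_j/h_j^2\to\infty,\qquad \rho^2u_i=h_i^2(\rho^2+\epsilon_j)\to0,\qquad h_i^2P_i=\epsilon_i/\rho^2\to\infty.
\]
By Corollary~\ref{gap}, $\bar S-\SIN\to0$. It remains to show that $\bar S-\SIC\to\Phi(e_1,e_2)$.

\emph{Upper bound on $\SIC$:} We have $N_i\sim e_j/\rho^2$ and $P_i\sim e_i/(\rho^2h_i^2)$, so $\eta_j\to e_j$. Apply Theorem~\ref{outer} with both cross messages absent. Let $(g,z_1,z_2)$ be any subsequential limit of $(e^{2(\SIC-\bar S)},z_1,z_2)$. Then
\[
g\le p:=(1-z_1)(1-z_2),\qquad e_jg\le z_j(1-z_i)\quad(j=1,2).
\]
If $g>0$, put $t=g/p\in(0,1]$. Dividing the second inequality by $p$ gives $z_j/(1-z_j)\ge te_j$. Hence $1/p\ge(1+te_1)(1+te_2)$. By (\ref{Phi}), $g=tp\le e^{-2\Phi(e_1,e_2)}$. This bound is trivial if $g=0$. Thus $\liminf(\bar S-\SIC)\ge\Phi(e_1,e_2)$.

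\emph{Lower bound on $\SIC$:} Fix $t\in(0,1]$. Use Gaussian Han--Kobayashi coding with private power $k_i=t\rho^2P_i=t\epsilon_i/h_i^2$ and common power $P_i-k_i$. Receiver $i$ first decodes the two common messages jointly, as in a multiple access channel. The noise power in this step is $1+k_i+t\epsilon_j\sim k_i$. The signal-to-noise ratios of its own and of the other common signal are asymptotic to $1/(t\rho^2)$ and $e_j/(te_ih_j^2)$, respectively. Consider the common rates
\[
r_j=\frac12\log\frac{e_j}{\sqrt t\,e_ih_j^2}-o(1),\qquad j=1,2.
\]
They are eventually positive, and their sum is $\frac12\log(1/(t\rho^2))-o(1)$. Since $\sqrt t\ge t$, a suitable choice of the $o(1)$ term places them in both multiple access regions. The private messages are then decoded at rates $C(k_i/(1+t\epsilon_j))$. The sum rate is at least
\[
\frac12\log\frac{k_1k_2}{t\rho^2}-C(te_1)-C(te_2)-o(1)=\bar S+\frac12\log t-C(te_1)-C(te_2)-o(1).
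\]
Choosing the minimizer in (\ref{Phi}) completes the proof.

\section{Proof of Theorem~\ref{sym}}\label{psym}
Drop the indices on $u_i,N_i,\eta_i,\epsilon_i$. Put $x=h^4P$ and $y=h^2\sqrt u$. Then $\epsilon=h^6P=h^2x$ and $u=x+h^2$. We may assume $x\ge64$ in both parts. By Theorem~\ref{inner},
\begin{equation}\label{s1}
\bar S-\SIN\le2\log(1+y)+h^2/x.
\end{equation}

\emph{Missing cross messages:} Let $S_\ell$ be the sum capacity when $\ell\in\{1,2\}$ cross messages are removed, so that $S_2=\SIC$. Put $g=e^{2(S_\ell-\bar S)}$ and $\delta=4/x$, so that $4/u\le\delta<1$. With $z_1,z_2$ from Theorem~\ref{outer}, put $p=(1-z_1)(1-z_2)$. Expanding (\ref{oa}) gives $g\le p+\delta(1-p)$. Also $1-p\ge z_1(1-z_2)+z_2(1-z_1)$. By (\ref{ob}),
\[
1-g\ge(1-\delta)(1-p)\ge\ell(1-\delta)(\eta g-4h^2).
\]
Hence $g\,(1+\ell(1-\delta)\eta)\le1+4\ell h^2$. Since $N\ge h^2P$, we have $\eta=h^2N^2/(P+N)\ge\epsilon/(1+h^2)$. Therefore
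\begin{equation}\label{s2}
\bar S-S_\ell\ge C(\ell\kappa\epsilon)-2\ell h^2,\qquad\kappa=\frac{1-4/x}{1+h^2}.
\end{equation}

\emph{Part 1:} Put $\epsilon_*=\min\{\epsilon,1\}$. The hypotheses give $h^2\le\epsilon_*/64$, $h^2\epsilon\le1$ and $\kappa\ge12/13$. Also
\[
y^2=h^2\epsilon\,(1+h^2/x)\le1.001\,h^2\epsilon.
\]
It follows that $y\le1.001$, $y\le0.126\,\epsilon$ and $y^2\le0.016\,\epsilon$. Thus $(1+y)^4\le1+4y+12y^2\le1+0.7\epsilon$. By (\ref{s1}) and (\ref{s2}),
\[
\SIN-S_\ell\ge C(12\ell\epsilon/13)-C(0.7\epsilon)-\Big(\frac\ell{32}+\frac1{4096}\Big)\epsilon_*.
\]
For $a>b>0$, the function $\epsilon\mapsto C(a\epsilon)-C(b\epsilon)$ is increasing and concave, and it vanishes at zero. So it is at least $\epsilon_*(C(a)-C(b))$. Now $C(12/13)>0.326$, $C(24/13)>0.522$ and $C(0.7)<0.266$. These values give
\[
\SIN-S_1\ge\epsilon_*/40,\qquad\SIN-S_2\ge\epsilon_*/6.
\]

Suppose instead that a direct message $U_j$ is removed. Then $Rx_i$ decodes both remaining messages of $Tx_j$. It therefore knows $X_j$ and obtains $X_i+Z_i$. It can form $h_i(X_i+Z_i)+X_j+\sqrt{1-h_i^2}\,Z$, which has the same joint law with the messages as $Y_j$. So it can decode $W_i$ as well, and hence every message. The sum rate is then at most $C(P_i+h_j^2P_j)\le C(P_1+P_2)$. Time division with power control achieves $C(P_1+P_2)$ on the IC. The loss is therefore at least $\SIN-\SIC\ge\epsilon_*/6$.

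Thus each private message is necessary. The four together are sufficient, because $V_i$ can be merged into $U_i$.

\emph{Part 2:} Here $h^2\le1/x\to0$. It is enough to consider subsequences along which $\epsilon$ converges. If the limit is positive, the claim follows from Theorem~\ref{limit}. Suppose the limit is zero. Then $\kappa\to1$, $h^2=\epsilon/x=o(\epsilon)$ and $y=O(\epsilon/\sqrt x)=o(\epsilon)$. So (\ref{s1}) and (\ref{s2}) with $\ell=2$ give $\SIN-\SIC\ge\epsilon(1-o(1))$. Theorem~\ref{main} gives the matching upper bound $\log(1+\epsilon)$.

\end{document}
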